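\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ep}{\widehat{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\title{A polynomial-time approximation scheme for variational inequalities
with Brownian diffusion and $C^{1,\gamma}$ Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Monte Carlo scheme for semilinear parabolic variational
inequalities in $\R^n$ whose second-order part is the Laplacian and whose
Hamiltonian $H(t,x,p)$ depends on the whole gradient. The obstacle and the
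terminal datum are bounded and Lipschitz in the parabolic metric, $H$ and
$\partial_xH$ are locally $C^{1,\gamma}$ in $p$, and $\partial_xH$ grows at
most linearly. All bounds are Euclidean and independent of $n$. We show that
the solution at a point, and its gradient in mean square along Brownian paths,
can be computed to accuracy $\eps$ at cost $Cn^a\eps^{-a/\gamma}$, where $a$ is
an absolute constant. Hence these problems are free of the curse of
dimensionality. They include the convex and coercive Hamiltonians $|p|^\beta$,
$\beta>1$. If $H$ and $\partial_xH$ are only locally Lipschitz in $p$, the cost
is $Cn^a\exp(C\log^2(1/\eps))$. The key step is a Newton iteration whose
branching factor does not depend on the dimension.
\end{abstract}

\section{Introduction}

Huang, Liang and Zariphopoulou \cite{HLZ} approximate semilinear parabolic PDEs
with convex and coercive Hamiltonians by alternating the Feynman--Kac and
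Hopf--Lax formulae, and Huang \cite{Huang} carries their scheme over to obstacle
problems. As pointed out in \cite{HLZ}, the scheme needs no spatial grid, so it
may escape the curse of dimensionality if its conditional expectations can be
computed efficiently. The error bounds in both papers concern the time step
alone. However, $m$ steps involve $m$ nested expectations, whose direct
simulation has a cost exponential in $m$. Here we ask whether such equations can
be solved at polynomial cost. We study
\begin{align}
\max\{-\partial_tu-\tfrac12\operatorname{tr}\partial_{xx}u+H(t,x,\partial_xu),
\ u-f(t,x)\}&=0&&\text{in }Q_T,\label{VI}\\
u(T,x)&=U(x)&&\text{in }\R^n,\label{term}
\end{align}
where $Q_T=[0,T)\times\R^n$. This is the problem of \cite{Huang} with identity
diffusion matrix and with the drift included in $H$. It describes optimal
stopping combined with drift control, as in the indifference valuation of
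American claims. Equivalently, it describes a reflected BSDE whose driver
depends on $Z$.

Our main result, Theorem \ref{main}, answers the question positively. Let $f$
and $U$ be bounded and Lipschitz in the parabolic metric, let $H$ and
$\partial_xH$ be locally $C^{1,\gamma}$ in $p$ for some $\gamma>0$, and let
$\partial_xH$ grow at most linearly. Suppose that the corresponding Euclidean
bounds are independent of $n$ (Assumption \ref{ass}). Then $u(0,x)$ can be
computed with root mean square error $\eps$ at cost
\[
Cn^a\eps^{-a/\gamma},
\]
where $a$ is absolute and $C$ is independent of $n$. At the same cost per
evaluation we approximate $\partial_xu$, which determines the optimal feedback,
in mean square along Brownian paths. We assume nothing about the free boundary,
and $H$ need not be convex. If $H$ and $\partial_xH$ are only locally Lipschitz
in $p$, the cost remains polynomial in $n$ and is quasi-polynomial in $1/\eps$.

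The scheme is a Newton iteration. Given an approximate gradient, we linearize
$H$ around it, keep the obstacle, and differentiate the value of the resulting
stopping problem. We prove that an error $\delta$ in the gradient becomes
$O(\delta^{1+\gamma})$, up to discretization. Thus $O(\log\log(1/\eps))$ nested
iterations suffice. If each of them calls the previous one $\delta^{-O(1)}$
times, the product of these numbers is polynomial in $1/\eps$.

The main difficulty is that the number of calls must not depend on $n$, since a
factor $n$ per iteration would accumulate to $n^{\log\log(1/\eps)}$. Such a
factor arises in two places. First, a Brownian increment over a time $\Delta$
has length $\sqrt{n\Delta}$, so the obstacle can vary considerably within one
step. We replace the exercise opportunities in a step by a single \emph{random
obstacle}. It is sampled without calling the previous iterate, and the resulting
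error is independent of $n$ (Proposition \ref{cons}, Lemma \ref{gamma}). Second,
a gradient has $n$ components. We show that it lies close to a computable random
subspace whose dimension depends only on the accuracy (Proposition \ref{span}),
and we differentiate only along that subspace. As a subroutine we need to solve
uncontrolled stopping problems in discrete time at polynomial cost. Section
\ref{stop} gives a complete proof of this auxiliary fact.

The closest earlier results treat the two nonlinearities separately. Without an
obstacle, multilevel Picard methods have polynomial cost under coordinatewise
Lipschitz conditions on the gradient dependence \cite{HJK,NNW}. These conditions
do not hold uniformly in $n$ for $|p|^\beta$, and Hutzenthaler and Nguyen
\cite{HN} show that the method does suffer from the curse of dimensionality for
an HJB equation with a Euclidean Lipschitz nonlinearity. Without a Hamiltonian,
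Chen and Goldberg \cite{CG} solve stopping problems with $m$ dates at cost
$\exp(O(\eps^{-2}))m^{O(1/\eps)}$. Beck et al.\ \cite{BJKK} obtain polynomial
cost for discounted problems, with an exponent that is not uniform as the
discount factor tends to one. For reflected BSDEs, \cite{MZ,BC} bound the error
of time discretization; Lemma \ref{reg} is a dimension-free estimate of the
path-regularity type used there.

Several classical ideas enter the proof. For convex $H$, Newton's method is
policy iteration \cite{PB}, which was analysed through BSDEs in \cite{KSS}. The
random obstacle is modelled on Whittle's retirement option \cite{Whittle}. The
subspace combines Maurey's sampling argument \cite{Pisier} with the use of
sampled gradients in active subspace methods \cite{CDW}. Section \ref{stop}
subtracts martingales as in the dual method \cite{Rogers,HK,CG}.

Section 2 introduces the scheme. Section 3 establishes its error bounds and its
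complexity. Section \ref{stop} treats the discrete stopping problem, and Section
5 concludes. The properties of $u$ that we use are proved in the appendix.

\section{The approximation scheme for (\ref{VI})}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a
matrix, and $|\cdot|_0$ for the supremum norm. The following conditions are in
force throughout.

\begin{assumption}\label{ass}
There are $M,K\ge1$ and $\gamma\in[0,1]$ such that, with
$\Lambda:=(1+M)e^{MT}$, the following hold.

(i) The functions $f$ and $U$ are bounded by $M$ and $M$-Lipschitz in $x$.
Moreover, $|f(t,x)-f(s,x)|\le M|t-s|^{1/2}$ and $U\le f(T,\cdot)$.

(ii) The map $\mathcal H:=(H,\partial_xH)$ is continuous. For $|p|\le2\Lambda$
it is bounded by $K$ and $K$-Lipschitz in $p$, and
$|\partial_xH|\le M(1+|p|)$.

(iii) If $\gamma>0$, then $\mathcal H$ is differentiable in $p$, and
\[
|\partial_p\mathcal H(t,x,p)-\partial_p\mathcal H(t,x,p')|\le K|p-p'|^\gamma
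\qquad\text{for }|p|,|p'|\le2\Lambda.
\]
\end{assumption}

For example, let $H=H_0(p)-b(t,x)\cdot p-\ell(t,x)$, where $b$, $\ell$ and their
space derivatives are bounded and continuous. If
$H_0=\langle Ap,p\rangle^{\beta/2}$ with $0\le A\le MI$ and $\beta>1$, we may
take $\gamma=\min\{1,\beta-1\}$, with constants independent of $n$. Any convex
$H_0$ that is bounded on $|p|\le3\Lambda$ uniformly in $n$ is allowed with
$\gamma=0$.

Constants $C$ depend only on $T,M,K,\gamma$, and \emph{never on $n$}. By
$\poly(y)$ we mean a quantity bounded by $Cy^a$ for some absolute constant $a$.
The \emph{cost} of an algorithm is its worst-case number of elementary real
operations, draws of scalar uniform or normal variables, and evaluations of $f$,
$U$, $\mathcal H$ and $\partial_p\mathcal H$.

We multiply $H$ by a $C^{1,1}$ piecewise polynomial cutoff $\chi(|p|)\in[0,1]$
that equals one for $|p|\le\frac43\Lambda$ and zero for $|p|\ge\frac53\Lambda$.
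This does not affect solutions that are $\Lambda$-Lipschitz in $x$. From now on
$\mathcal H$ is therefore globally bounded and Lipschitz in $p$. When
$\gamma=0$, the symbol $\partial_p\mathcal H$ will stand for zero. In all cases,
\begin{equation}\label{taylor}
|\mathcal H(t,x,p')-\mathcal H(t,x,p)-\partial_p\mathcal H(t,x,p)(p'-p)|
\le C|p'-p|^{1+\gamma}.
\end{equation}
Under $\E^{t,x}$, let $X$ be a standard Brownian motion with $X_t=x$. The next
proposition collects standard facts; see Appendix \ref{app}.

\begin{proposition}\label{sol}
Problem (\ref{VI})--(\ref{term}) has a unique bounded continuous viscosity
solution $u$. It is $\Lambda$-Lipschitz in $x$, and $|u|_0\le C$. Let $z$ be a
Borel version of $\partial_xu$ with $|z|\le\Lambda$, and let
$k(t,x):=H(t,x,z(t,x))$. For $t<t'\le T$,
\begin{equation}\label{dpp}
u(t,x)=\inf_{\rho}\E^{t,x}\Big[-\int_t^\rho k(s,X_s)ds
+f(\rho,X_\rho)\mathbf 1_{\rho<t'}+u(t',X_{t'})\mathbf 1_{\rho=t'}\Big],
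\end{equation}
where $\rho$ ranges over the stopping times with values in $[t,t']$.
\end{proposition}

Fix a time step $\Delta=T/m\le1$ and put
\[
t_j:=j\Delta,\qquad X_j:=X_{t_j},\qquad u_j:=u(t_j,\cdot),\qquad
\omega:=\Delta^{1/10}.
\]
Let $g$ denote a standard normal vector, and set
$P_s\phi(x):=\E\phi(x+\sqrt s\,g)$, $P:=P_\Delta$ and
$\V\phi:=P(\phi^2)-(P\phi)^2$. For bounded Borel $\phi$,
\begin{equation}\label{gauss}
\begin{gathered}
\Delta|\partial_xP\phi|^2\le\V\phi,\qquad
\Delta^2|\partial_{xx}P\phi|^2\le2\V\phi,\\
|P\phi(x-\Delta q)-P\phi(x)|^2\le(e^{\Delta|q|^2}-1)\V\phi(x).
\end{gathered}
\end{equation}
These follow by applying the Cauchy--Schwarz inequality to the covariance of
$\phi(x+\sqrt\Delta g)$ with $e\cdot g$, with $(e\cdot g)^2$ (where $|e|=1$),
and with the Gaussian likelihood ratio. The Gaussian Poincar\'e inequality gives
$\V u_j\le\Lambda^2\Delta$.

For sequences $r=(r_i)_{i<m}$ and $w=(w_i)_{i\le m}$ of bounded Borel functions,
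with $r_i\ge0$, define
\[
[r]_j:=\sup_{l\ge j,\ x}\E^{t_l,x}\sum_{i=l}^{m-1}r_i(X_i),\qquad
\|w\|_j:=\max_{l\ge j}|w_l|_0+[(\V w_{i+1})_i]_j^{1/2}.
\]
Then $\|\cdot\|_j$ is a seminorm, and $[\sqrt{\Delta r}\,]_j\le(T[r]_j)^{1/2}$.
For $t\in[t_{j-1},t_j)$, let $\D w(t,x):=\partial_xP_{t_j-t}w_j(x)$. It\^o's
isometry on each step shows that
\begin{equation}\label{ito}
\E^{t,x}\int_t^T|\D w(s,X_s)|^2ds\le\|w\|_j^2,\qquad t\in[t_{j-1},t_j).
\end{equation}

A \emph{probe} at $(t_j,x)$ is a random pair $(s,\xi)$, where $s$ is uniform on
$[t_j,t_{j+1})$ and $\xi=x+\sqrt{s-t_j}\,g$. Probes always use fresh randomness,
and $\Ep$ denotes expectation over a probe. Thus
$\Delta\Ep\phi(s,\xi)=\E^{t_j,x}\int_{t_j}^{t_{j+1}}\phi(s,X_s)ds$. Put
\[
a_j:=\partial_xPu_{j+1},\qquad\kappa_j(x):=\Delta\Ep k(s,\xi),\qquad
\varrho_j(x):=\Delta\Ep|z(s,\xi)-a_j(x)|^2.
\]
The following estimate is also proved in Appendix \ref{app}.

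\begin{lemma}\label{reg}
We have $[\varrho]_0\le C\omega^2$ and, for all $(t,x)\in Q_T$,
$\E^{t,x}\int_t^T|z-\D u|^2(s,X_s)ds\le C\omega^2$.
\end{lemma}

\subsection{The backward operator $G_j$}

The scheme of \cite{Huang} imposes the obstacle through the map
$y\mapsto f(t_j,x)\wedge y$. We use instead
\[
G_j(x,y):=\inf_{t_j\le\rho\le t_{j+1}}\E^{t_j,x}[f(\rho,X_\rho)\wedge y],
\]
where $\rho$ ranges over stopping times. This function is $M$-Lipschitz in $x$.
In $y$ it is concave, nondecreasing and $1$-Lipschitz. It satisfies
$G_j(x,y)\le y$, with equality for $y\le-M$, and it does not depend on $y$ for
$y\ge M$.

\begin{proposition}[Consistency]\label{cons}
Let $\bar u_m:=U$ and
$\bar u_j(x):=G_j(x,P\bar u_{j+1}(x)-\kappa_j(x))$. Then $d:=\bar u-u$ satisfies
$\|d\|_0\le C\omega$.
\end{proposition}

\begin{proof}
Start $X$ at $(t_j,x)$. Let $y:=Pu_{j+1}(x)-\kappa_j(x)$ and
\[
Y_s:=\E\Big[u_{j+1}(X_{j+1})-\int_s^{t_{j+1}}k(r,X_r)dr\,\Big|\,\mathcal F_s\Big].
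\]
Since $u_{j+1}\le f(t_{j+1},\cdot)$, formula (\ref{dpp}) gives
\[
u_j(x)-y=\inf_\rho\E[(f(\rho,X_\rho)-Y_\rho)\wedge0].
\]
Up to $O(\Delta)$, the process $Y-y$ is a scalar stochastic integral whose
integrand is bounded by $\Lambda$. Hence $\E\sup_s|Y_s-y|^8\le C\Delta^4$. With
$h:=\Delta^{1/4}$ we get
$\E(\sup_s|Y_s-y|-h)^+\le C\Delta^4h^{-7}\le C\Delta^2$, and so
\[
G_j(x,y+h)-h-C\Delta^2\le u_j(x)\le G_j(x,y-h)+h+C\Delta^2.
\]
As $G_j$ is monotone and $1$-Lipschitz in $y$, backward induction yields
$|d_j|\le h+C(m-j)\Delta^2\le Ch$. Note that $h$ does not accumulate.

Both $w=u$ and $w=\bar u$ are bounded by $C$ and satisfy
$w_i\le Pw_{i+1}+C\Delta$. Telescoping therefore gives
$[(|w_i-Pw_{i+1}|)_i]_0\le C$ for both, and hence for $d$. Summing
\[
\V d_{i+1}\le P(d_{i+1}^2)-d_i^2+Ch\,|d_i-Pd_{i+1}|
\]
along $X$, we obtain $[(\V d_{i+1})_i]_0\le Ch\le C\omega^2$.
\end{proof}

\begin{proposition}[Stability]\label{stab}
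Suppose that $|w_i|\le|Pw_{i+1}|+C\sqrt{\Delta\V w_{i+1}}+r_i$ for $j\le i<m$.
Then $\|w\|_j\le C(|w_m|_0+[r]_j)$.
\end{proposition}

\begin{proof}
Let $S:=\max_{i\ge j}|w_i|_0$, and let $b_i$ be the sum of the first two terms on
the right. Multiplying the hypothesis by $2|w_i|$ and using
$2|w_i|b_i\le w_i^2+b_i^2$, we get $w_i^2\le b_i^2+2Sr_i$. The Cauchy--Schwarz
inequality gives $b_i^2\le(1+C\Delta)((Pw_{i+1})^2+\frac12\V w_{i+1})$. Thus
\[
w_i^2+\tfrac12\V w_{i+1}\le(1+C\Delta)P(w_{i+1}^2)+2Sr_i.
\]
Iterating and taking suprema yields $\|w\|_j^2\le C(|w_m|_0^2+S[r]_j)$. Since
$S\le\|w\|_j$, the claim follows.
\end{proof}

\subsection{The approximation scheme}

We shall use Theorem \ref{fpras}, whose proof is independent of this section and
the next. It says that the value of a bounded Markov stopping problem with $m$
dates can be estimated to accuracy $\eps$ using $\poly(m/\eps)$ simulated
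transitions and other operations.

\begin{lemma}\label{gamma}
For $|y|\le M+1$ and $\eps\in(0,1]$, one can estimate $G_j(x,y)$ at cost
$\poly(n/\eps)$, either with root mean square error $\eps$, or within $\eps$
with probability $1-\eps$. At cost $\poly(n/\Delta)$, one can draw a random
variable $\Gamma_j(x)\in[-M,M+1]$ such that
\begin{equation}\label{rand}
|\E[\Gamma_j(x)\wedge y]-G_j(x,y)|\le C\Delta^2\qquad\text{for all }y\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Rounding $\rho$ up to one of $m'$ equidistant dates changes the expectation
defining $G_j$ by at most $M(1+\sqrt n)/\sqrt{m'}$. The first claim now follows
from Theorem \ref{fpras}.

Let $y_l:=-M+l\Delta^2$ for $l\in\mathbb Z$, and let
$l_*:=\lceil2M\Delta^{-2}\rceil$. The slopes of the chords of $G_j(x,\cdot)$ over
$[y_l,y_{l+1}]$, $0\le l<l_*$, lie in $[0,1]$ and are nonincreasing. Estimate all
of them within $\Delta^2$, with total failure probability at most $\Delta^2$.
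Clip the estimates to $[0,1]$ and take running minima, which preserves their
accuracy, and call the results $s_l$. Given these, draw
$\Gamma_j(x)\in\{y_0,\dots,y_{l_*}\}$ with $\mathbf P(\Gamma_j(x)>y_l)=s_l$.

For $y\ge-M$, (\ref{rand}) follows from
$\E[\Gamma\wedge y]=-M+\int_{-M}^y\mathbf P(\Gamma>r)dr$. For $y<-M$, both terms
in (\ref{rand}) equal $y$.
\end{proof}

A \emph{sampler} $\alpha$ is a randomized algorithm which, given $(t,x)\in Q_T$,
returns a vector $\alpha(t,x)$ of length at most $\Lambda$. Each call uses fresh
randomness. We measure its error by
\[
R_\alpha(t):=\sup_{t'\ge t,\ x}\E^{t',x}\int_{t'}^T
|\alpha(s,X_s)-z(s,X_s)|^{1+\gamma}ds,
\]
where the expectation includes the randomness of $\alpha$.

Given a sampler, we attach to each probe one draw $\alpha=\alpha(s,\xi)$, and put
\[
q:=\partial_pH(s,\xi,\alpha),\qquad\lambda:=q\cdot\alpha-H(s,\xi,\alpha).
\]
The scheme associated with $\alpha$ is given by $v_m:=U$ and
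\begin{equation}\label{scheme}
v_j(x):=\E[\Gamma_j(x)\wedge\mathbf S_jv_{j+1}(x)],\qquad
\mathbf S_j\phi(x):=\Ep[\Delta\lambda+P\phi(x-\Delta q)].
\end{equation}
If $\gamma>0$ and the original Hamiltonian is convex, then $\lambda$ is its
Legendre transform at $q$. In that case $\mathbf S_j$ is a Hopf--Lax step as in
\cite{HLZ}, with the minimizer replaced by the control that $\alpha$ suggests.

\begin{lemma}\label{costv}
One can estimate $v_j(x)$ with root mean square error $\eps\in(0,1]$ using
$\poly(1/(\Delta\eps))$ calls of $\alpha$ and $\poly(n/(\Delta\eps))$ other
operations.
\end{lemma}

\begin{proof}
Consider the chain with states $(i,x,\Gamma)$. Its stopping cost is $\Gamma$
before date $m$ and $U(x)$ at date $m$. A transition draws a probe, charges
$\Delta\lambda$, moves to $x'=x-\Delta q+\sqrt\Delta g$ and, if $i+1<m$, draws
$\Gamma_{i+1}(x')$. This takes one call of $\alpha$ and $\poly(n/\Delta)$ other
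operations. Add an initial state with stopping cost $M+1$, which moves at no cost
to $(j,x,\Gamma_j(x))$. Its value is $v_j(x)$. Since $|\lambda|\le C$, Theorem
\ref{fpras} applies after all costs are divided by a constant.
\end{proof}

\section{Convergence rate and complexity of the scheme}

We first bound $v-u$ in terms of the error of the sampler. We then construct a
better sampler from $v$, and finally iterate.

\subsection{Error bound for the solution}

\begin{theorem}\label{value}
Under Assumption \ref{ass}, for every sampler $\alpha$ and every $j$, the
solution of (\ref{scheme}) satisfies $\|v-u\|_j\le C(R_\alpha(t_j)+\omega)$.
\end{theorem}

\begin{proof}
Let $w:=v-\bar u$, so that $v=w+d+u$. By (\ref{rand}),
\[
|w_i|\le|\mathbf S_iv_{i+1}-P\bar u_{i+1}+\kappa_i|+C\Delta^2.
\]
We apply the last inequality of (\ref{gauss}) to $w_{i+1}$ and to $d_{i+1}$. For
$u_{i+1}$, the second inequality gives
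$|\partial_{xx}Pu_{i+1}|\le C\Delta^{-1/2}$, and hence
\[
Pu_{i+1}(x-\Delta q)-Pu_{i+1}(x)=-\Delta q\cdot a_i(x)+O(\Delta^{3/2}).
\]
Omitting the arguments $(s,\xi)$, we also have
\[
\kappa_i+\Delta\Ep[\lambda-q\cdot a_i]
=\Delta\Ep[H(z)-H(\alpha)-q\cdot(z-\alpha)]+\Delta\Ep[q\cdot(z-a_i)].
\]
By (\ref{taylor}), Proposition \ref{stab} therefore applies to $w$, with $w_m=0$
and
\[
r_i=C\Big(\Delta\Ep|z-\alpha|^{1+\gamma}+\sqrt{\Delta\varrho_i}
+\sqrt{\Delta\V d_{i+1}}+\Delta^{3/2}\Big).
\]
Lemma \ref{reg} and Proposition \ref{cons} give
$[r]_j\le C(R_\alpha(t_j)+\omega)$. We conclude by adding
$\|d\|_j\le C\omega$.
\end{proof}

\subsection{Error bound for the gradient}

By (\ref{ito}) and Lemma \ref{reg}, $\D v$ approximates $z$. Estimating all its
coordinates would make the number of calls of $\alpha$ depend on $n$. The next
result selects the directions that matter.

\begin{proposition}\label{span}
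There is a sequence $\tilde u$ with $\|\tilde u-u\|_0\le C\omega$ and with the
following property. Given a sampler $\alpha$ and $(t,x)\in Q_T$, one can compute
an orthonormal basis of a random subspace $F\subset\R^n$ such that
\[
\dim F\le C\Delta^{-7},\qquad
\E\operatorname{dist}(\D\tilde u(t,x),F)^2\le C(R_\alpha(t)+\omega)^2.
\]
The computation uses $\poly(1/\Delta)$ calls of $\alpha$ and $\poly(n/\Delta)$
other operations.
\end{proposition}

\begin{proof}
\emph{Step 1: a differentiable approximation of $u$.}
Let $\mu:=\Delta^4/n$. Let $(\varphi_l)_{l\in\mathbb Z}$ be the quadratic
B-splines centred at the points $y_l$ of Lemma \ref{gamma}. They form a
nonnegative $C^1$ partition of unity, and $\varphi_l$ is supported within
$2\Delta^2$ of $y_l$. Moreover, the derivative of $\sum_lc_l\varphi_l$ is a convex
combination of the slopes $(c_{l+1}-c_l)/\Delta^2$. Hence
\[
\tilde G_i(x,y):=\sum_l\varphi_l(y)\,P_\mu[G_i(\cdot,y_l)](x)
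\]
is $C^1$, with $|\tilde G_i-G_i|\le C\Delta^2$ and
$0\le\partial_y\tilde G_i\le1$. Its space gradient is a convex combination of the
vectors
\[
b_{i,l}(x):=\partial_xP_\mu[G_i(\cdot,y_l)](x),\qquad0\le l\le l_*,
\]
each of length at most $M$. Let $\tilde H$ be a mollification of $H$ in $p$ over
a ball of radius $\Delta$. Then $\tilde H$ is $C^1$ in $(x,p)$,
$|\partial_p\tilde H|\le C$, and
$|\tilde H-H|+|\partial_x\tilde H-\partial_xH|\le C\Delta$.

Define $\tilde u_m:=P_\mu U$, $\tilde a_i:=\partial_xP\tilde u_{i+1}$ and
\begin{equation}\label{tilde}
\tilde u_i(x):=\tilde G_i\big(x,\ P\tilde u_{i+1}(x)
-\Delta\Ep\tilde H(s,\xi,\tilde a_i(x))\big).
\end{equation}
By induction these functions are bounded and $C^1$, with bounded gradients. They
serve only in the analysis and are never evaluated. For $w:=\tilde u-\bar u$, we
have
\[
|w_i|\le|Pw_{i+1}|+C\Delta\Ep|\tilde a_i-z|+C\Delta^2,
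\]
while (\ref{gauss}) gives
\[
\Delta\Ep|\tilde a_i-z|\le\sqrt{\Delta\V w_{i+1}}+\sqrt{\Delta\V d_{i+1}}
+\sqrt{\Delta\varrho_i}.
\]
Propositions \ref{cons} and \ref{stab} and Lemma \ref{reg} now yield
$\|\tilde u-u\|_0\le C\omega$. Consequently,
\begin{equation}\label{tb}
[(\Delta\Ep|\tilde a_i-z|^2)_i]_0\le C\omega^2,\qquad
[(\V\tilde u_{i+1})_i]_0\le C.
\end{equation}

\emph{Step 2: a recursion for its gradient.}
Start $X$ at $(t_i,x)$, and set
\[
\bar q_i(x):=\Ep\partial_p\tilde H(s,\xi,\tilde a_i(x)),\qquad
\zeta_i:=1-\bar q_i(X_i)\cdot(X_{i+1}-X_i).
\]
The symmetry of the Hessian and Gaussian integration by parts give
\[
\check a_i:=\tilde a_i-\Delta(\partial_{xx}P\tilde u_{i+1})\bar q_i
=\E^{t_i,x}[\zeta_i\,\partial_x\tilde u_{i+1}(X_{i+1})].
\]
By (\ref{gauss}), $|\check a_i-\tilde a_i|\le C\sqrt{\V\tilde u_{i+1}}$.
Differentiating (\ref{tilde}), we find
\[
\partial_x\tilde u_i=\bar b_i+\theta_i\big(\check a_i
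-\Delta\Ep\partial_x\tilde H(s,\xi,\tilde a_i)\big),
\]
where $\theta_i(x)\in[0,1]$ and $\bar b_i(x)$ is a convex combination of the
$b_{i,l}(x)$. We linearize the last term around the sampler. With
\[
B_i:=\partial_p\partial_xH(s,\xi,\alpha),\qquad
c_i:=\partial_xH(s,\xi,\alpha)-B_i\alpha,
\]
and with the probe independent of $X_{i+1}$, we obtain
\begin{equation}\label{rec}
\partial_x\tilde u_i=\bar b_i+\theta_i\,\E\big[\zeta_i(I-\Delta B_i)
\partial_x\tilde u_{i+1}(X_{i+1})-\Delta c_i\big]+e_i.
\end{equation}
Here, by (\ref{taylor}),
\[
|e_i|\le C\Delta\big(\Ep|\tilde a_i-\alpha|^{1+\gamma}
+\sqrt{\V\tilde u_{i+1}}+\Delta\big).
\]
Inserting $z$ in the first term and using (\ref{tb}) and H\"older's inequality,
we get $[|e|]_j\le C(R_\alpha(t_j)+\omega)$.

Now let $t\in[t_{j-1},t_j)$. Run $X$ from $(t,x)$ and draw a probe at each
$(t_i,X_i)$, $j\le i<m$. Set $J_j:=I$, $\Theta_j:=1$ and
\[
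J_{i+1}:=J_i(I-\Delta B_i),\qquad\Theta_{i+1}:=\Theta_i\theta_i(X_i)\zeta_i.
\]
Iterating (\ref{rec}) gives
$\D\tilde u(t,x)=\E\Xi+\E\sum_{i=j}^{m-1}\Theta_iJ_ie_i(X_i)$, where
\[
\Xi:=\sum_{i=j}^{m-1}\Theta_iJ_i\big(\bar b_i(X_i)-\Delta\theta_i(X_i)c_i\big)
+\Theta_mJ_m\,\partial_xP_\mu U(X_m).
\]
We have $|J_i|\le C$. The products $\prod_{j\le l<i}\zeta_l$ form a martingale
with second moments at most $(1+C\Delta)^m$, and they dominate $\Theta_i$ in
absolute value. Doob's inequality gives $\E\max_i\Theta_i^2\le C$. By the Markov
property, $\E(\sum_i|e_i(X_i)|)^2\le2[|e|]_j^2$. Therefore,
\begin{equation}\label{mean}
|\D\tilde u(t,x)-\E\Xi|\le C(R_\alpha(t)+\omega),\qquad
\E|\Xi|^2\le C\Delta^{-2}.
\end{equation}

\emph{Step 3: the subspace.}
The unknown function $\tilde u$ enters $\Xi$ only through \emph{scalar}
coefficients. Whatever their values, $\Xi$ lies in the span of the at most
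$C\Delta^{-3}$ vectors
\begin{equation}\label{vectors}
J_ib_{i,l}(X_i),\qquad J_ic_i,\qquad J_m\partial_xP_\mu U(X_m).
\end{equation}
Since $\partial_xP_\mu\phi(x)=\mu^{-1/2}\E[\phi(x+\sqrt\mu\,g)g]$, Lemma
\ref{gamma} and Monte Carlo averaging give estimates of $b_{i,l}(X_i)$ and of
$\partial_xP_\mu U(X_m)$ with conditional root mean square error $\Delta^2$. This
costs $\poly(n/\Delta)$ and needs no call of $\alpha$. Substituting these
estimates changes $\Xi$ by at most $C\Delta$ in $L^2$.

Repeat the construction on $\lceil\Delta^{-4}\rceil$ independent paths. Let $F$
be the span of all the estimated vectors (\ref{vectors}), and compute a basis by
the Gram--Schmidt process. Then $F$ contains the average of the perturbed copies
of $\Xi$. By the second bound in (\ref{mean}), this average is within $C\Delta$
of $\E\Xi$ in $L^2$. The first bound completes the proof.
\end{proof}

\begin{theorem}\label{newton}
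Under Assumption \ref{ass}, for every sampler $\alpha$ there is a sampler
$\alpha'$ such that
\begin{equation}\label{gain}
\E^{t,x}\int_t^T|\alpha'-z|^2(s,X_s)ds\le C(R_\alpha(t)+\omega)^2
\qquad\text{for all }(t,x)\in Q_T.
\end{equation}
One call of $\alpha'$ uses at most $C\Delta^{-b}$ calls of $\alpha$ and
$C(n/\Delta)^b$ other operations, where $b$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $t\in[t_{j-1},t_j)$ and $\tau:=t_j-t$. If $\tau<\Delta^2$, return zero. Such
times contribute at most $\Lambda^2T\Delta$ to (\ref{gain}).

Otherwise, draw $F$ as in Proposition \ref{span}, and let $\Pi$ be the orthogonal
projection onto $F$. For each basis vector $e$ of $F$,
\[
e\cdot\D v(t,x)=\tau^{-1/2}\E[v_j(x+\sqrt\tau g)\,e\cdot g].
\]
The weight $e\cdot g$ has variance one, $|v_j|\le C$, and
$\tau^{-1/2}\le\Delta^{-1}$. By Lemma \ref{costv} and Monte Carlo averaging, we
obtain an estimate $\hat\alpha$ with
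$\E|\hat\alpha-\Pi\D v(t,x)|^2\le\omega^2$. As $\dim F\le C\Delta^{-7}$, this
uses $\poly(1/\Delta)$ calls of $\alpha$ and $\poly(n/\Delta)$ other operations.
Let $\alpha'(t,x)$ be the projection of $\hat\alpha$ onto the ball of radius
$\Lambda$. Since $|z|\le\Lambda$,
\[
|\alpha'-z|\le|\hat\alpha-\Pi\D v|+\operatorname{dist}(\D\tilde u,F)
+|\D(v-u)|+|\D(\tilde u-u)|+|\D u-z|.
\]
Square this inequality and integrate along $X$. The first two terms have been
bounded pointwise in mean square. The next two are controlled by (\ref{ito}),
Theorem \ref{value} and Proposition \ref{span}, and the last by Lemma \ref{reg}.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds, and let $\eps\in(0,\frac12)$. There are
a randomized estimator $\hat u$ and a sampler $\alpha$ such that
\[
\sup_x\E|\hat u(x)-u(0,x)|^2\le\eps^2,\qquad
\sup_{t,x}\E^{t,x}\int_t^T|\alpha-\partial_xu|^2(s,X_s)ds\le\eps^2.
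\]
The cost of one evaluation of either is at most
\[
Cn^a\eps^{-a/\gamma}\quad\text{if }\gamma>0,\qquad
Cn^a\exp(C\log^2(1/\eps))\quad\text{if }\gamma=0,
\]
where $a$ is an absolute constant and $C=C(T,M,K,\gamma)$.
\end{theorem}

\begin{proof}
It suffices to construct, at such a cost, a sampler with $R_\alpha(0)\le c\eps$
for a small $c=c(T,M,K,\gamma)>0$. Indeed, taking $\omega$ of order $c\eps$, we
then obtain $\hat u$ from Theorem \ref{value} and Lemma \ref{costv}, and the
final sampler from Theorem \ref{newton}. Let $N(\alpha)$ be $n^b$ plus the cost
of one call of $\alpha$; we may assume $b\ge1$. Theorem \ref{newton} gives
\begin{equation}\label{cost}
N(\alpha')\le C\omega^{-10b}N(\alpha).
\end{equation}

We first prove global linear convergence. Since
$|\alpha'-z|^{1+\gamma}\le C|\alpha'-z|$, the Cauchy--Schwarz inequality and
(\ref{gain}) give
\[
R_{\alpha'}(t)\le C\sqrt h\,(R_\alpha(t)+\omega)+R_{\alpha'}(t+h),
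\qquad0\le t\le T-h.
\]
Choose an integer $L$ such that $C\sqrt h\le\frac14$ for $h=T/L$, and put
$\Phi_\alpha:=\sum_{l=1}^L2^{-l}R_\alpha(T-lh)$. Then
$\Phi_{\alpha'}\le\frac14(\Phi_\alpha+\omega)+\frac12\Phi_{\alpha'}$, that is,
$\Phi_{\alpha'}\le\frac12(\Phi_\alpha+\omega)$. Starting from the zero sampler,
$k$ iterations with the same time step therefore produce a sampler with
\begin{equation}\label{linear}
R_\alpha(0)\le C(2^{-k}+\omega),\qquad N(\alpha)\le Cn^b(C\omega^{-10b})^k.
\end{equation}
Taking $\omega$ and $2^{-k}$ to be small multiples of $\eps$ settles the case
$\gamma=0$.

Now let $\gamma>0$. H\"older's inequality and (\ref{gain}) give
\[
R_{\alpha'}(0)\le C(R_\alpha(0)+\omega)^{1+\gamma}.
\]
If $R_\alpha(0)\le\delta<1$, take $\Delta=T/\lceil T\delta^{-10}\rceil$, so that
$\delta/C\le\omega\le\delta$. By (\ref{cost}), there is
$\delta_0=\delta_0(T,M,K,\gamma)\in(0,1)$ such that, whenever
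$\delta\le\delta_0$,
\[
R_{\alpha'}(0)\le\delta^{1+\gamma/2},\qquad
N(\alpha')\le\delta^{-10b-1}N(\alpha).
\]
By (\ref{linear}), the error $\delta_0$ is reached with $N(\alpha)\le Cn^b$.
Continue with $\delta_{i+1}:=\delta_i^{1+\gamma/2}$ until the first $k$ with
$\delta_k\le c\eps$. If $k\ge1$, then
\[
\sum_{i<k}\log\frac1{\delta_i}
\le\log\frac1{\delta_{k-1}}\sum_{i\ge0}\Big(1+\frac\gamma2\Big)^{-i}
\le\frac3\gamma\log\frac1{c\eps}.
\]
Hence the last sampler satisfies $N(\alpha)\le Cn^b\eps^{-3(10b+1)/\gamma}$.
\end{proof}

\section{The auxiliary discrete stopping problem}\label{stop}

The notation of this section is independent of the rest of the paper. Consider a
standard Borel state space in which each state carries a date in
$\{0,\dots,m\}$. Stopping at $x$ costs $g(x)\in[-1,1]$, which we can evaluate.
Given a state $x$ of date less than $m$, a simulator returns a fresh pair
$(c,x')$, where $|c|\le1/m$ and $x'$ has the next date. The value is $V=g$ at date
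$m$, and otherwise
\[
V(x)=g(x)\wedge\E[c+V(x')].
\]

\begin{theorem}\label{fpras}
For every state $x_0$ and $\eps\in(0,2)$, one can estimate $V(x_0)$ within $\eps$,
with probability at least $3/4$, using at most $A(m/\eps)^p$ simulator calls and
other operations. The constants $A$ and $p$ are absolute.
\end{theorem}

The median of $O(\log(1/\theta))$ runs has failure probability at most $\theta$.
Since $|V|\le2$, clipping the median also gives root mean square error $\eps$ at
polynomial cost.

The proof is an induction on the accuracy, in which coarse estimates of $V$ are
used to shorten the horizon. Fix $x_0$ and $\eps$. A \emph{model of size}
$r\in\mathbb Z^+$ is a Markov chain $(S_i)_{0\le i\le N}$ with $N=r^{24}$,
together with step costs $D_i$ drawn jointly with $S_{i+1}$ given $S_i$. Each
state $S$ records its date, an original state $x(S)$ and a number $g(S)$. With
$\nu(S):=V(x(S))-g(S)$, we require that $x(S_0)=x_0$ and
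\begin{equation}\label{model}
-N\eps\le\nu\le0,\qquad|D_i|\le N\eps,\qquad
\nu(S_i)\le\E[D_i+\nu(S_{i+1})\,|\,S_i].
\end{equation}
By optional stopping,
\[
\psi(S_0):=g(S_0)+\inf_\rho\E\Big[\sum_{i<\rho}D_i\,\Big|\,S_0\Big]\ge V(x_0).
\]
We call $\E\psi(S_0)-V(x_0)$ the \emph{gap} of the model. Drawing $S_0$ counts as
one step. The original problem, with $D=c+g(x')-g(x)$ and padded with idle steps
of zero cost, is a model of size $r_0:=\max\{m,\lceil3/\eps\rceil\}$ and gap zero.

\begin{lemma}\label{reduce}
From a model of size $r\ge8$, one can construct a model of size
$r':=\lceil r^{23/24}\rceil$ whose gap is larger by at most $5\eps/r$. For
$\theta\le1/e$, a step of the new model can be simulated, outside an event of
probability $\theta$, with at most $(r\log(1/\theta))^{b_0}$ actions, where $b_0$
is absolute. An action is an elementary operation, a step of the old model, or an
estimate of $V$ with accuracy $\eps r/2$ and success probability $3/4$.
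\end{lemma}

\begin{proof}
Put $\delta:=\eps r$, $\eta:=\eps/r$ and $k:=r^8$. We attach several \emph{marks}
to each state. Each is computed with fresh randomness, so that marks do not
affect the law of the future given the state. When a mark is an estimate, we
define the new model by substituting a valid value whenever the estimate fails.
The stated bounds on the marks then hold surely.

\emph{Step 1: reducing the range.}
Mark each state with a number $W\in[V,V+\delta]$, obtained from a median of
estimates of $V$. Let $g':=g\wedge W$ and $\nu':=V-g'\in[-\delta,0]$, and set
\[
D_i':=D_i+(g'-g)(S_{i+1})-(g'-g)(S_i).
\]
Then $|D_i'|\le2N\eps$, and the last inequality in (\ref{model}) holds for
$(D',\nu')$. By Monte Carlo averaging, add a mark $\hat c_i$ with
$0\le\hat c_i-\E[D_i'|S_i]\le\eta/N$. We take $c_i:=\hat c_i\wedge\delta$ as the
step cost. Since $\nu'\in[-\delta,0]$, we have $|c_i|\le\delta$ and
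\begin{equation}\label{drift}
a_i:=c_i+\E[\nu'(S_{i+1})|S_i]-\nu'(S_i)\in[0,2\delta].
\end{equation}
Because $g'\le g$, telescoping shows that replacing $(g,D)$ by $(g',c)$ increases
the gap by at most $\eta$.

\emph{Step 2: discarding stopping opportunities.}
Call the multiples of $k$ \emph{block ends}, and let $e(i)$ be the first block
end not less than $i$. Put $h_i:=\E[\sum_{i\le l<e(i)}c_l\,|\,S_i]$. By Monte
Carlo averaging, mark $S_i$ with an integer \emph{level} $\ell_i$ such that
$|\eta\ell_i-h_i|\le\eta$, with $\ell_i=0$ at block ends. If $i$ is not a block
end, let
\[
\pi_i:=\mathbf P(\ell_l<\ell_i\text{ for all }i<l\le e(i)\,|\,S_i).
\]
Note that $\pi_i=0$ if $\ell_i\le0$.

We \emph{keep} all block ends and all \emph{high} states, namely those with
$\ell_i>2r^2$. At any other state we simulate $\ell_i^+$ independent
continuations to the block end, and keep the state if the event defining $\pi_i$
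occurs in at least one of them. The probability $\lambda_i$ of keeping such a
state satisfies
\begin{equation}\label{keep}
\lambda_i\le\ell_i\pi_i,\qquad
1-\lambda_i=(1-\pi_i)^{\ell_i^+}\le(1+\ell_i\pi_i)^{-1}.
\end{equation}

We claim that allowing stops only at kept states costs at most $3\eta$. To see
this, temporarily charge $s_i:=h_i-\eta\ell_i\in[-\eta,\eta]$ for stopping at
date $i$. Let $\phi_i$ be the value of this problem without the restriction, and
let $\phi_i^c:=c_i+\E[\phi_{i+1}|S_i]$. Away from block ends, consider the rule
that waits for the next level at least $\ell_i$, or else for the block end. It
shows that
\[
\phi_i^c\le h_i-\eta\ell_i(1-\pi_i)=s_i+\eta\ell_i\pi_i.
\]
Let $\bar\phi_i$ be the restricted value, before it is known whether $S_i$ is
kept. We prove $\bar\phi_i\le\phi_i+\eta$ by backward induction. The induction
step is immediate if $\phi_i=\phi_i^c$ or if the state is surely kept. Otherwise
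$\phi_i=s_i$, and (\ref{keep}) gives
\[
\bar\phi_i\le\lambda_is_i+(1-\lambda_i)(\phi_i^c+\eta)
\le s_i+(1-\lambda_i)(1+\ell_i\pi_i)\eta\le\phi_i+\eta.
\]
Removing the temporary charge from both problems proves the claim.

\emph{Step 3: shortening the horizon.}
Let $\rho$ minimize $\E\sum_{i<\rho}c_i$ among the stopping times at kept states.
Date zero is kept, so the minimum is nonpositive. Hence
$\E\sum_{i<\rho}a_i\le\delta$. At a high state we have $h_i\ge2\delta$, and thus
$\E[\sum_{i\le l<e(i)}a_l|S_i]\ge\delta$. Summing over $i<\rho$ and using
(\ref{drift}), we get
\[
\delta\,\E\#\{i<\rho:S_i\text{ is high}\}
\le k\,\E\sum_{l<e(\rho)}a_l\le k(\delta+2k\delta).
\]

Within a block, the states whose level exceeds all later levels have distinct
levels. Hence the sum of $\pi_i$ over the states of a block with
$1\le\ell_i\le2r^2$ has expectation at most $2r^2$. By (\ref{keep}), on average
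at most $4r^4$ of these states are kept. There are $N/k=r^{16}$ blocks, so the
expected number of kept states before $\rho$ is at most
\[
3k^2+(1+4r^4)r^{16}\le8r^{20}.
\]

The new model is the chain of kept states, with $g'$ in place of $g$. Its step
costs are the sums of the $c_i$ from one kept state to the next. We truncate it,
or pad it with idle steps, to length $N'=(r')^{24}\ge8r^{22}$. The step costs are
bounded by $k\delta\le N'\eps$, so (\ref{model}) follows from (\ref{drift}).
Truncation affects $\rho$ with probability at most $r^{-2}$. On that event the
conditional expectation of the omitted costs is at least $-\delta$, again by
(\ref{drift}). Truncation thus costs at most $\delta r^{-2}=\eta$, and the gap
has increased by at most $5\eta$ in total.

Finally, a new step covers at most $k$ old steps. The four marks are nested to a
bounded depth. In every Monte Carlo average, the ratio of the range to the
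required accuracy is polynomial in $r$. Hoeffding's inequality and a union bound
give the stated number of actions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fpras}]
Let $Q(\eps)$ be the worst-case cost of the following recursive algorithm. For
$\eps\ge2$ the estimate zero suffices, and we set $Q(\eps)=0$.

Fix an absolute $r_*\ge200$ such that $r'\le\min\{r/2,r^{24/25}\}$ for $r\ge r_*$.
Apply Lemma \ref{reduce} at the successive sizes $r_0>r_1>\cdots$, for as long as
the size is at least $r_*$. Sums over $i$ below refer to these reductions. The
last model has gap at most $\sum_i5\eps/r_i\le\eps/20$. By Markov's inequality,
it satisfies $0\le\psi(S_0)-V(x_0)\le\eps/2$ with probability at least $9/10$.

The horizon of this model is bounded by an absolute constant, and its step costs
by an absolute multiple of $\eps$. We run backward induction on a simulated tree,
as in \cite{BG}. With branching number $\beta$, the root mean square error is
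$O(\eps/\sqrt\beta)$. So an absolute number $B$ of steps and operations gives
$\psi(S_0)$ within $\eps/2$ with probability $19/20$.

In reduction $i$, take $\theta_i:=B^{-1}r_i^{-24b-1}$, where the absolute
constant $b$ is so large that $(r\log(Br^{24b+1}))^{b_0}\le r^b$ for all
$r\ge r_*$. The number of steps requested from the model produced by reduction
$i$ is at most $B\prod_{l>i}r_l^b\le Br_i^{24b}$. The probability that any
estimate fails is therefore at most $\sum_i1/r_i\le1/100$. Outside this event the
algorithm agrees with the models of Lemma \ref{reduce}. Its overall success
probability thus exceeds $3/4$.

As $r_0\le5m/\eps$, the same count gives
\[
Q(\eps)\le3B(5m/\eps)^{25b}+B\sum_ir_i^{25b}Q(\eps r_i/2).
\]
Choose $p\ge25b$ such that $B\sum_{r\ge r_*}r^{25b}(2/r)^p\le\frac12$. Every
recursive call multiplies $\eps$ by at least $100$, so induction yields
$Q(\eps)\le6B(5m/\eps)^p$.
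\end{proof}

\section{Conclusion}

Under Assumption \ref{ass} with $\gamma>0$, the variational inequality
(\ref{VI})--(\ref{term}) can be solved at a cost polynomial in the dimension and
in the inverse accuracy. A linear change of variables extends this to any constant
invertible diffusion matrix $\sigma$ with $|\sigma|+|\sigma^{-1}|$ bounded
independently of $n$. The exponent inherited from Section \ref{stop} is very
large, so the theorem establishes tractability and does not yet give a practical
method.

The nondegeneracy cannot simply be dropped. Take $\sigma=0$, $T=1$, $f=1$ and
$H=|p|^2/2$. Then $u(0,0)=0$ for $U=0$, whereas $u(0,0)\le-1/32$ for
$U=-(\frac1{16}-|\cdot-x_0|)^+$ with $|x_0|\le\frac14$. At least $2^n$ of these
functions are nonzero on disjoint balls, so a small fixed accuracy already
requires exponentially many evaluations.

Two questions are not settled here. One is whether the cost is polynomial when
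$\gamma=0$, where we prove only a quasi-polynomial bound. The other is the
extension to uniformly elliptic diffusion matrices that depend on the state.

\appendix
\section{Proof of Proposition \ref{sol} and Lemma \ref{reg}}\label{app}

\begin{proof}[Proof of Proposition \ref{sol}]
After the cutoff, $H$ is bounded, continuous and Lipschitz in $(x,p)$. We use the
following results of \cite[Sections 2, 6 and 8]{EK}, with signs reversed. The
obstacle problem has a unique bounded continuous viscosity solution, and
comparison holds. Under $\E^{t,x}$, the process $u(s,X_s)$ solves the associated
reflected BSDE, so that
\begin{equation}\label{bsde}
du(s,X_s)=H(s,X_s,Z_s)ds+dA_s+Z_s\cdot dX_s,
\end{equation}
where $A$ is continuous, nondecreasing and flat off $\{u=f\}$. This process is
the value of the stopping problem with running cost $-H(s,X_s,Z_s)$; in
particular, $|u|_0\le C$. Finally, the solutions $u^\lambda$ of the penalized
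equations converge boundedly to $u$, and their integrands
$\partial_xu^\lambda(s,X_s)$ converge to $Z$ in $L^2$. Since $X_s$ has a positive
density, $Z_s=\partial_xu(s,X_s)$ almost everywhere. This gives (\ref{dpp}).

For the Lipschitz bound, let $L_0:=2\Lambda$ and
$L_{i+1}(t):=M+M\int_t^T(1+L_i(s))ds$. For $e\in\R^n$, the function
$u(t,x+e)-L_{i+1}(t)|e|$ is a subsolution. For $i=0$ this follows from the
cutoff, and for $i\ge1$ it follows once $u(t,\cdot)$ is known to be
$L_i(t)$-Lipschitz. By comparison and induction, $u(t,\cdot)$ is
$L_i(t)$-Lipschitz for every $i\ge1$. It remains to note that
$L_i(t)\to(1+M)e^{M(T-t)}-1\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reg}]
Partition $[t,T]$ into intervals $I=[s',s'')$ of length at most $h$. On $I$, put
$Z_s^h:=\partial_xP_{s''-s}[u(s'',\cdot)](X_s)$, which is a martingale bounded by
$\Lambda$. Comparing the martingale representation of $u(s'',X_{s''})$ with
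(\ref{bsde}), we find
\[
N_I:=\int_I(Z_s^h-Z_s)\cdot dX_s=B_I-\E[B_I|\mathcal F_{s'}],\qquad
B_I:=\int_I(k\,ds+dA_s).
\]
Since $u$ and $k$ are bounded, $\E[A_T-A_t]\le C$, and so $\sum_I\E|N_I|\le C$.
The integrand of $N_I$ is bounded by $2\Lambda$, so
$\sum_I\E|N_I|^3\le Ch^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Zh}
\E\int_t^T|Z_s^h-Z_s|^2ds=\sum_I\E N_I^2\le Ch^{1/4}.
\end{equation}
Applied to the partition by the dates $t_j$, this proves the second assertion.

For the first, start at a grid date and group the steps into intervals of
$\lceil\Delta^{-1/5}\rceil$ steps, the last one possibly shorter. Then
$h\le2\Delta^{4/5}$, and there are at most $C\Delta^{-4/5}$ groups. On each
group, the orthogonality of martingale increments gives
\[
\sum_i\E\int_{t_i}^{t_{i+1}}|Z_s^h-Z_{t_i}^h|^2ds\le\Lambda^2\Delta.
\]
Together with (\ref{Zh}), this shows that $Z$ is within $C\omega$, in
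$L^2(ds\otimes d\mathbf P)$, of an adapted process that is constant on each step.
By the second assertion, the same is true of $\D u(s,X_s)$. The orthogonal
projection of the latter onto such processes equals $a_i(X_i)$ on
$[t_i,t_{i+1})$, because $\E[\D u(s,X_s)|\mathcal F_{t_i}]=a_i(X_i)$. The
triangle inequality now yields $[\varrho]_0\le C\omega^2$.
\end{proof}

\end{document}
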